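# Graph Zeta Function and the Number of Fixed Points of Loopy Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of fixed points of Loopy Belief Propagation (LBP) for Ising models on sparse random graphs with Gaussian local fields. We prove that its expectation is exponential in the number of variables whenever replica symmetry is broken. This holds for every mean degree and every bounded distribution of couplings. In particular, it holds for a diluted spin glass at any temperature below the spin glass transition, provided that the fields are weak enough. The starting point is the formula of Watanabe and Fukumizu, which expresses the Jacobian of the fixed point equations by an edge zeta function.

## 1 Introduction

Belief propagation [1] computes marginals exactly on trees. On graphs with cycles the same iteration, called Loopy Belief Propagation (LBP), is a standard approximation, and its fixed points are the stationary points of the Bethe free energy [2].

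A basic question is how many fixed points there are. Weak interactions give uniqueness [3]. Watanabe and Fukumizu [4] expressed the Hessian determinant of the Bethe free energy by the edge zeta function, and proved that the number of fixed points counted with signs is always one. Watanabe [5] has recently studied finiteness and algebraic counts on a fixed graph. For large random graphs, the cavity method predicts that replica symmetry breaking comes with exponentially many fixed points, and it builds on this prediction [6, 7].

This paper proves the prediction for the expected number of fixed points. Exponential counts were first calculated heuristically for the fully connected model [8], and later for diluted models [9]. The rigorous counts that we know of concern fully connected models and rely on Gaussian random matrix theory [10, 11, 12]. On sparse random graphs, Coja-Oghlan and Perkins [13] decomposed the Gibbs measure into states that solve the LBP equations approximately. That result gives neither exact fixed points nor exponentially many.

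The first step is a counting inequality. The expected number of fixed points is an integral of the reciprocal of the zeta function, so a lower bound must control the poles. We show that they can be regularized at a negligible exponential cost (Theorem 2).

Second, we show that one approximate fixed point with two checkable properties forces an exponential expected count (Theorem 3). The states of the Gibbs measure have these properties when replica symmetry is broken. This gives the main result (Theorem 4).

Finally, we apply the result to the Viana–Bray spin glass [14] in a weak field, at every temperature below its transition (Theorem 5).

## 2 Loopy belief propagation on a sparse random graph

Let $G=(V,E)$ be the Erdős–Rényi graph on $n$ vertices with edge probability $p=c/n$, and let $d_i$ be the degrees. The couplings $J_{ij}$ are independent with a law $P\neq\delta_0$ supported in $[-J_*,J_*]$. We write $\Gamma=(G,J)$, $\theta=\tanh J$ and $b=\tanh J_*<1$. The fields $h_i$ are independent with the Gaussian density $\rho$ of mean $h_0$ and variance $s^2>0$. For vectors, $\rho$ denotes the product density. The model is
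$$\Pr(x)=\frac1Z\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_i h_ix_i\Big),\qquad x\in\{\pm1\}^V. \tag{1}$$

Constants $C$ depend only on $c,P,\rho$ and on any moment bounds assumed. The vertices $I,I'$ are independent and uniform. With the covariance taken under (1), put
$$\Delta_n=\mathbb E\big[\mathrm{Cov}(x_I,x_{I'})^2\big].$$
The model is *replica symmetric* if $\Delta_n\to0$.

Let $f_J(x)=\operatorname{artanh}(\theta\tanh x)$. A fixed point of LBP is a real solution of
$$u_{i\to j}=f_{J_{ij}}(a_i-u_{j\to i}),\qquad a_i=h_i+\sum_{k\sim i}u_{k\to i}.$$
Let $\mathcal N$ be the number of fixed points.

As in [15], we eliminate the edge variables. Since $|f_J'|\le b$, the two equations on an edge determine its messages from $(a_i,a_j,J_{ij})$. These messages are bounded by $J_*$ and have bounded first and second derivatives. Thus fixed points correspond to the solutions $a\in\mathbb R^V$ of
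$$\Phi(a)=h,\qquad \Phi_i(a):=a_i-\sum_{j\sim i}u_{j\to i}(a_i,a_j,J_{ij}).$$

Put $m_i=\tanh a_i$, $v_i=1-m_i^2$ and $D=\mathrm{diag}(v_i)$. Write the covariance of the edge belief as $\kappa_{ij}v_iv_j$, so that its correlation coefficient is $\beta_{ij}=\kappa_{ij}\sqrt{v_iv_j}$. With $t_1=\tanh(a_i-u_{j\to i})$ and $t_2=\tanh(a_j-u_{i\to j})$, direct computation gives
$$\kappa_{ij}=\frac{\theta(1+\theta t_1t_2)^2}{(1-\theta^2t_1^2)(1-\theta^2t_2^2)},\qquad f_J'(a_j-u_{i\to j})=\kappa_{ij}v_j .$$
Hence $|\theta|/C\le|\kappa_{ij}|\le C$ and $|\beta_{ij}|\le b$, and $\kappa_{ij}$ is Lipschitz in $a$. Differentiating $\Phi$, we get $\nabla\Phi=YD$, where the nonzero entries of the symmetric matrix $Y$ are
$$Y_{ii}=\frac1{v_i}+\sum_{j\sim i}\frac{\kappa_{ij}^2v_j}{1-\beta_{ij}^2},\qquad Y_{ij}=-\frac{\kappa_{ij}}{1-\beta_{ij}^2}\quad(ij\in E).\tag{2}$$
This is the reduced Hessian of the Bethe free energy in [4]. On a forest LBP is exact, so $Y$ is an inverse covariance matrix. In that case it is positive definite, and for $i,j$ in the same tree
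$$(Y^{-1})_{ij}=\sqrt{v_iv_j}\prod_{e\in\mathrm{path}(i,j)}\beta_e.\tag{3}$$

## 3 Zeta function and the number of fixed points

### 3.1 Zeta function as a Jacobian

The edge zeta function is $\zeta_G(\beta)=\prod_{\mathfrak p}\big(1-\prod_{e\in\mathfrak p}\beta_e\big)^{-1}$, where $\mathfrak p$ runs over the prime cycles of $G$. Its reciprocal extends to a polynomial.

**Theorem 1** ([4], Theorem 2 and the proof of Theorem 3). *For every $a$,*
$$\det\nabla\Phi(a)=\zeta_G(\beta)^{-1}\prod_{e\in E}(1-\beta_e^2)^{-1}.$$

The area formula, applied to the average over $h$, now gives
$$\mathbb E\mathcal N=\mathbb E\int_{\mathbb R^V}\frac{\rho(\Phi(a))}{|\zeta_G(\beta)|\prod_e(1-\beta_e^2)}\,da .$$
For $\eta>0$ we regularize the integrand and define
$$K_\eta(\Gamma,a)=\rho(\Phi(a))\,\big|\det\big((Y+\mathrm i\eta)D\big)\big|,\qquad R=(Y+\mathrm i\eta)^{-1},\qquad z_i(\eta)=v_i-R_{ii}.$$
By (3), $z_i(0)=0$ on a forest, so $z_i$ measures the effect of cycles.

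Insert a new edge $ij$ with coupling $J$, keeping $a$ fixed. By (2), $Y$ changes in a $2\times2$ block. The matrix determinant lemma gives
$$K_\eta(\Gamma+ij,a)=K_\eta(\Gamma,a)\,w_{ij}\,|r_{ij}|,\qquad r_{ij}=(1-\kappa_{ij}R_{ij})^2-\kappa_{ij}^2z_iz_j .\tag{4}$$
Here $w_{ij}=w(a_i,\Phi_i;a_j,\Phi_j;J)$, with
$$w(a_1,h_1;a_2,h_2;J):=\frac{\rho(h_1-u_{2\to1})\,\rho(h_2-u_{1\to2})}{\rho(h_1)\,\rho(h_2)\,(1-\beta_{12}^2)}.$$
At $\eta=0$, the factor $r_{ij}$ is $\zeta_G/\zeta_{G+ij}$.

We will also use the resolvent bound
$$\sum_i|R_{ii}-R'_{ii}|\le\eta^{-2}\|Y-Y'\|_1,\tag{5}$$
where $\|\cdot\|_1$ is the trace norm. One edge contributes at most $C$ to this norm.

### 3.2 Main inequality

Let $\Gamma'$ be the restriction of $\Gamma$ to the first $n'=n-2\lceil n^{4/5}\rceil$ vertices, and put $\mathcal Z_\eta=\mathbb E\int K_\eta(\Gamma',a)\,da$.

**Theorem 2.** *For every sufficiently small fixed $\eta>0$,*
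$$\log\mathcal Z_\eta-\frac{Cn}{\log(1/\eta)}-o(n)\ \le\ \log\mathbb E\mathcal N\ \le\ Cn .$$

The proof is in the supplementary material. If $Y$ had many small eigenvalues, then by (4) a random new edge would multiply $K_\eta$ by a large factor. This is impossible on average, because graphs weighted by $K_\eta$ still have $O(n)$ edges. Added randomness is also used to control small singular values of sparse matrices in [16].

## 4 Application to approximate fixed points

Consider random vectors $a\in\mathbb R^V$, defined jointly with $(\Gamma,h)$ for an infinite set of sizes $n$. We call them *admissible* if the following conditions hold.

- **(A1)** $\mathbb E(\Phi_I(a)-h_I)^2\to0$, and $\sup_n\mathbb E e^{\lambda|a_I|}<\infty$ for every $\lambda$.
- **(A2)** $\alpha(\eta):=\limsup_n\mathbb E\operatorname{Re}z_I(\eta)$ tends to $0$ as $\eta\to0$.
- **(A3)** For some $L$, $\liminf_n\mathbb E\big[w(a_I,h_I;a_{I'},h_{I'};J)\wedge L\big]>1$, where $J\sim P$ is independent.

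Condition (A2) is a spectral form of de Almeida–Thouless stability, with the marginal case allowed.

Suppose that two models are coupled so that they differ in $o(n)$ vertices and, in expectation, $o(n)$ edges. Then admissibility passes from one to the other: put $a_i=0$ at new vertices and use (5).

**Theorem 3.** *Along an admissible sequence, $\liminf n^{-1}\log\mathbb E\mathcal N>0$.*

We need one lemma, which is proved in the supplementary material.

**Lemma 1.** *Let $\Gamma$ be a random subgraph of an Erdős–Rényi graph of bounded mean degree, with couplings in $[-J_*,J_*]$. Let $a$ be a random vector with $\mathbb E|a_I|$ bounded, depending arbitrarily on the graph. For fixed $0<\eta\le\eta_1$,*
$$|z_I(\eta)|\le v_I+o(1),\qquad |z_I(\eta)|^2\le\operatorname{Re}z_I(\eta_1)+o(1),$$
*where the errors tend to zero in probability.*

*Proof of Theorem 3.* By the remark above we may work on $\Gamma'$, and we drop the primes. Choose $L>1$ and $\gamma>0$ so that the expectation in (A3) is at least $1+4\gamma$ for large $n$. Let $\eta\le\eta_1$, $\epsilon$ and $\delta$ be small. We write $o_\delta(1)$ for a quantity that vanishes as $n\to\infty$ and then $\delta\to0$.

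**Step 1: Thickening.** This step is in the spirit of the entropy arguments of [17]. Put $\tilde a=a+\delta g$, where $g$ is an independent standard Gaussian vector. From now on $Y$, $D$ and $A=\nabla\Phi$ are evaluated at $\tilde a$. Taylor's formula and (A1) give
$$h-\Phi(\tilde a)=-\delta Ag+e,\qquad\mathbb E|e|^2\le C\delta^4n+o(n).$$

Let $\mathsf H$ denote differential entropy. We bound $\mathsf H(h|\Gamma,\tilde a)$ by the cross entropy with the Gaussian law of mean $\Phi(\tilde a)$ and covariance $\delta^2(AA^T+\delta)$. Since $\|(AA^T+\delta)^{-1/2}A\|\le1$,
$$\mathsf H(h|\Gamma,\tilde a)\le\mathsf H(\delta g)+\tfrac12\mathbb E\log\det(AA^T+\delta)+n\,o_\delta(1).$$
From $A=YD$ and Hadamard's inequality,
$$\det(AA^T+\delta)\le\det\big(D(Y^2+\eta^2)D+\delta\big)\le\big|\det((Y+\mathrm i\eta)D)\big|^2\prod_i\Big(1+\frac{\delta}{\eta^2v_i^2}\Big).$$
By (A1), the expected logarithm of the last product is $n\,o_\delta(1)$. We also have
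$$\mathsf H(\tilde a|\Gamma)=\mathsf H(\tilde a|\Gamma,h)+\mathsf H(h)-\mathsf H(h|\Gamma,\tilde a),$$
together with $\mathsf H(\tilde a|\Gamma,h)\ge\mathsf H(\delta g)$ and $\mathbb E\log\rho(\Phi(\tilde a))=-\mathsf H(h)+n\,o_\delta(1)$. Therefore
$$\mathsf H(\tilde a|\Gamma)+\mathbb E\log K_\eta(\Gamma,\tilde a)\ge-n\,o_\delta(1).\tag{6}$$

**Step 2: Insertion of edges.** The random graph in $\mathcal Z_\eta$ can be generated in two rounds. The first has edge probability $p_1$, and the second adds each missing edge with probability $\epsilon/n$, where $(1-p_1)(1-\epsilon/n)=1-p$. We apply Jensen's inequality with the following trial law.

- The first round is $\Gamma$ itself, with edge probability $p$. This costs relative entropy at most $C\epsilon^2n$.
- The integration variable is $\tilde a$.
- Given $(\Gamma,\tilde a)$, each missing pair $ij$ independently enters a set $W$, with coupling in $dJ$, with probability $(\epsilon/n)\,w^L_{ij}\,P(dJ)$. Here $w^L_{ij}=w_{ij}\wedge L$ is evaluated at $(\Gamma,\tilde a)$.

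The result is
$$\log\mathcal Z_\eta\ge\mathsf H(\tilde a|\Gamma)+\mathbb E\log K_\eta(\Gamma+W,\tilde a)-\frac\epsilon n\,\mathbb E\sum_{ij\notin E}\int\big(w^L_{ij}\log w^L_{ij}-w^L_{ij}+1\big)dP-C\epsilon^2n-O(1).$$

Insert the edges of $W$ at independent uniform times in $[0,1]$. By (4),
$$\mathbb E\log K_\eta(\Gamma+W,\tilde a)\ge\mathbb E\log K_\eta(\Gamma,\tilde a)+\mathbb E\sum_{e\in W}\big(\log w_e+\log|r_e|\big)-C\epsilon^2L^2n.$$
Here $w_e$ is evaluated in $\Gamma$, and $r_e$ in the graph present just before $e$ is inserted. The last term accounts for pairs of edges of $W$ with a common endpoint. Each such pair gives a cross term of size at most $J_*^2/s^2$ in $\log\rho$.

Since $w\wedge L$ is bounded and continuous, (A1) shows that the mean of $w^L_{ij}$ is at least $1+4\gamma-o_\delta(1)$. Using $w\ge w^L$ and (6), we obtain
$$\log\mathcal Z_\eta\ge2\gamma\epsilon n-C\epsilon^2L^2n+\mathbb E\sum_{e\in W}\log|r_e|-n\,o_\delta(1).\tag{7}$$

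**Step 3: The zeta factors.** At every time the current graph can be embedded in an Erdős–Rényi graph of edge probability $p+\epsilon L/n$, so Lemma 1 applies. Also $\mathbb E|R_{II'}|^2\le1/(n\eta^2)$. Thus, in probability,
$$|r_{II'}|\ge1-\kappa_{II'}^2|z_Iz_{I'}|-o(1),\qquad\kappa_{II'}^2|z_Iz_{I'}|\le\min(b^2,C|z_I|)+o(1).$$
Moreover $|r_e|$ is always bounded below by a positive constant depending on $\eta$, because removing an edge changes the determinant by a factor of at most $(1+C/\eta)^2$. Hence the negative part of $\log|r_{II'}|$ has expectation at most $C\,\mathbb E|z_I(\eta)|+o(1)$.

By (5) and (A1), in the current graph
$$\mathbb E\operatorname{Re}z_I(\eta_1)\le\alpha(\eta_1)+C\epsilon L/\eta_1^2+o_\delta(1).$$
Each missing edge is inserted at rate at most $2\epsilon L/n$. The second inequality of Lemma 1 therefore gives
$$\mathbb E\sum_{e\in W}\log|r_e|\ge-C\epsilon Ln\big(\alpha(\eta_1)+C\epsilon L/\eta_1^2\big)^{1/2}-n\,o_\delta(1).$$

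By (A2) we can choose $\eta_1$, and then $\epsilon$, so that the two losses in (7) total at most $\gamma\epsilon n$. This choice does not depend on $\eta$. Thus $\liminf n^{-1}\log\mathcal Z_\eta\ge\gamma\epsilon$ for every $\eta\le\eta_1$. Theorem 2 with $\eta\to0$ completes the proof. ∎

## 5 Application to replica symmetry breaking

**Theorem 4 (Main theorem).** *For every $\epsilon_0>0$ there is $\gamma>0$ such that, for all sufficiently large $n$,*
$$\Delta_n\ge\epsilon_0\quad\Longrightarrow\quad\mathbb E\mathcal N\ge e^{\gamma n}.$$
*In particular, if $\mathbb E\mathcal N=e^{o(n)}$, the model is replica symmetric.*

By Theorem 3, it suffices to show that any sequence of sizes with $\Delta_n\ge\epsilon_0$ has a subsequence carrying admissible vectors. We select a state of the Gibbs measure by weak side information, following [13, 18, 19].

Let $x^*$ be a sample from (1), and let $y_t=tx^*+B_t$ with a standard Brownian motion $B$ in $\mathbb R^V$. Given $y_t$, the law of $x^*$ is (1) with fields $h+y_t$. Let $m(t)$ and $\Sigma_t$ be its mean and covariance matrix, and put $q_n(t)=\mathbb E\,m_I(t)^2$. The process $m(t)$ is a martingale with diffusion coefficient $\Sigma_t$ [19], so
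$$n\,q_n'(t)=\mathbb E\|\Sigma_t\|_F^2.\tag{8}$$
Let $\Sigma^{>\Lambda}$ be the part of $\Sigma$ with eigenvalues above $\Lambda$. The conditional mean does at least as well as the best linear estimator based on $y_{t+1/\Lambda}-y_t$. Hence
$$n\big(q_n(t+1/\Lambda)-q_n(t)\big)\ge\mathbb E\operatorname{tr}\Sigma_t^2(\Lambda+\Sigma_t)^{-1}\ge\tfrac12\mathbb E\operatorname{tr}\Sigma_t^{>\Lambda}.\tag{9}$$

The functions $q_n$ are monotone, so we may assume that $q_n\to q$ pointwise. Put $\Theta=q(0+)-q(0)$. Since $\|\Sigma_0\|_F^2\le\Lambda n+n\operatorname{tr}\Sigma_0^{>\Lambda}$, inequality (9) gives $\Theta\ge\epsilon_0/2$.

Choose $t_n\to0$ so slowly that $nt_n\to\infty$ and $q_n(t_n)\to q(0+)$. Let $t$ be uniform in $[t_n,2t_n]$, and write
$$y=y_t,\quad\Sigma=\Sigma_t,\quad m=m(t),\quad\bar m=m(0),\quad a_i=\operatorname{artanh}m_i.$$
From (8), (9) and the martingale property,
$$\mathbb E\|\Sigma\|_F^2\le\frac n{t_n}=o(n^2),\qquad\lim_{\Lambda\to\infty}\limsup_n\frac{\mathbb E\operatorname{tr}\Sigma^{>\Lambda}}n=0,\qquad\mathbb E(m_I-\bar m_I)^2\to\Theta.\tag{10}$$

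Theorem 4 follows from the next two lemmas. The first is proved in the supplementary material.

**Lemma 2.** *The vectors $a$ satisfy (A1) and (A2).*

**Lemma 3.** *Along a subsequence,*
$$\lim_{L\to\infty}\lim_n\mathbb E\big[w(a_I,h_I;a_{I'},h_{I'};J)\wedge L\big]\ge1+\frac{\Theta^2\,\mathbb E\theta^2}{16}.$$

*Proof of Lemma 3.* Write $a_I=h_I+y_I+X$ and $\operatorname{artanh}\bar m_I=h_I+\bar X$. Both $X$ and $\bar X$ are bounded by $J_*d_I$, and they are functions of $\omega=(I,t,\Gamma,h_{-I},y_{-I})$. By Bayes' rule the joint law of $(h_I,\omega)$ is $\rho(h)\ell(h)\,dh\,\Pr_0(d\omega)$, where $\Pr_0$ is the law of $\omega$ when $h_I=0$, and
$$\ell(h)=\frac{1+\tanh X\tanh h}{1+\tanh\bar X\tanh h}\le e^{2|h|}.$$

Let $\pi_n$ be the empirical law of the pairs $(a_j,h_j)$. Setting the field $h_I+y_I$ to zero changes $m_j$ by $-\tau\Sigma_{Ij}/(1-\tau m_I)$, where $\tau=\tanh(h_I+y_I)$. By (10), $\pi_n$ therefore differs by $o(1)$ in probability from a function of $\omega$. All these variables are tight. Along a subsequence, $(\pi_n,h_I,X,\bar X)$ converges in law to $(\pi,h,X,\bar X)$ with a law of the form
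$$\rho(h)\ell(h)\,dh\;Q_\pi(dX,d\bar X)\,Q(d\pi).$$

Condition on $\pi$. The pair $(h+X,h)$ has law $\pi$, because $I$ is uniform. The second marginal of $\pi$ is $\rho$ by the law of large numbers. Since $\ell(0)=1$, it follows that $\int\ell(h)\,dQ_\pi=1$ for all $h$. Expanding in powers of $\tanh h$ gives
$$\int(\tanh X-\tanh\bar X)\tanh^k\bar X\,dQ_\pi=0\qquad(k\ge0).$$
Thus $\tanh X$ has conditional mean $\tanh\bar X$ under $Q_\pi$. For the limiting variables $m=\tanh(h+X)$ and $\bar m=\tanh(h+\bar X)$, the form of $\ell$ then yields
$$\mathbb E[m\mid\bar m,\pi]=\bar m.\tag{11}$$

We now integrate $w$ against $\pi\otimes\pi$. Change variables to $k_1=h_1-u_{2\to1}$ and $k_2=h_2-u_{1\to2}$. The inverse map is
$$h_1=k_1+f_J(k_2+X_2),\qquad h_2=k_2+f_J(k_1+X_1).$$
Its Jacobian $1-\beta_{12}^2$ cancels the same factor in $w$. We also have
$$\ell(k+u)=\ell(k)\,\frac{1+\tanh(k+X)\tanh u}{1+\tanh(k+\bar X)\tanh u}.$$
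Consequently, with two conditionally independent copies $(m_1,\bar m_1)$ and $(m_2,\bar m_2)$,
$$\int w\,d\pi\,d\pi=\mathbb E\Big[\frac{(1+\theta m_1m_2)^2}{A_1A_2}\,\Big|\,\pi\Big],\qquad A_1=1+\theta m_1\bar m_2,\quad A_2=1+\theta\bar m_1m_2.$$

Put $A_0=1+\theta\bar m_1\bar m_2$ and $\xi=(m_1-\bar m_1)(m_2-\bar m_2)$. Then $(1+\theta m_1m_2)A_0=A_1A_2+\theta\xi$, so
$$\frac{(1+\theta m_1m_2)^2}{A_1A_2}=\frac{A_1A_2}{A_0^2}+\frac{2\theta\xi}{A_0^2}+\frac{\theta^2\xi^2}{A_0^2A_1A_2}.$$
By (11), the first two terms have means $1$ and $0$. The third is at least $\theta^2\xi^2/16$. Finally,
$$\mathbb E\xi^2=\mathbb E\big[\mathbb E[(m-\bar m)^2|\pi]^2\big]\ge\Theta^2.$$
The lemma follows by weak convergence for $w\wedge L$ and monotone convergence in $L$. ∎

The proof uses only $\Theta>0$. It therefore applies whenever vanishing side information changes the marginals, even if $\Delta_n\to0$.

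## 6 Application to the spin glass phase

Let $P$ be symmetric, as in the $\pm J$ model. At zero field, the spin glass transition occurs at $c\,\mathbb E\tanh^2J=1$ [14, 20].

**Theorem 5.** *Suppose that $P$ is symmetric, $h_0=0$ and $c\,\mathbb E\tanh^2J>1$. There is $s_0>0$ such that, for $0<s<s_0$,*
$$\liminf_{n\to\infty}\frac1n\log\mathbb E\mathcal N>0.$$

*Sketch of proof.* If $\Delta_n$ is small, the increment of $\mathbb E\log Z$ from size $n$ to $n+1$ is given by the replica symmetric formula. For weak fields, that formula strictly exceeds the one-step replica symmetry breaking upper bound. So replica symmetry fails at some size $n-o(n)$, and the construction of Section 5 applies there. The full proof is in the supplementary material. ∎

## 7 Concluding remarks

We have shown that replica symmetry breaking forces an exponential expected number of LBP fixed points. By Sard's theorem all fixed points are almost surely nondegenerate. The index sum theorem of [4] then shows that exactly $(\mathcal N-1)/2$ of them have a negative Hessian determinant. So the expected number of saddle points of the Bethe free energy is also exponential.

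Our results concern the expectation, and the rate $\gamma$ is not explicit. We have not shown that $\mathcal N$ is exponentially large with high probability, or that exponentially many fixed points are stable. Both questions are left open.

---

# Supplementary Material

## A Proof of Theorem 2

**Step 1: A priori bounds.** Let $0\le\eta\le1$ and $T=|E|+\sum_i(\Phi_i-h_0)^2/(4s^2)$. Row $i$ of $(Y+\mathrm i\eta)D$ has $\ell^1$ norm at most $C(1+d_i)$. So the largest modulus $M$ of a minor of this matrix is at most $C^{n+|E|}$. Since $|\Phi_i-a_i|\le J_*d_i$, we also have $\int\rho(\Phi)^{1/2}da\le C^{n+|E|}$. As $|E|$ is binomial,
$$\mathbb E\int e^T\rho(\Phi)\,M\,da\le e^{Cn}.\tag{12}$$
This holds for both $\Gamma$ and $\Gamma'$, and it gives $\mathbb E\mathcal N\le e^{Cn}$. The empty graph shows that $\mathcal Z_\eta\ge e^{-Cn}$.

Let $\mathbb E_\eta$ be the expectation over $(\Gamma',a)$ with weight $K_\eta/\mathcal Z_\eta$. Jensen's inequality and (12) give $\mathbb E_\eta T\le Cn$.

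**Step 2: From $\eta$ to $\eta_n=\exp(-n^{1/4})$.** Put $g_i=-\operatorname{Im}R_{ii}=\eta\sum_j|R_{ij}|^2$. Then $0\le g_i\le\min(1/\eta,|z_i|)$, and
$$\frac{d}{d\eta}\log\mathcal Z_\eta=\mathbb E_\eta\sum_ig_i .$$
Counting graphs with one marked edge and using (4), we get
$$\frac p{1-p}\,\mathbb E_\eta\sum_{ij\notin E}\int w_{ij}|r_{ij}|\,dP=\mathbb E_\eta|E|\le Cn.\tag{13}$$

For $\Lambda\ge1$ let $U=\{i:|\Phi_i-h_0|\le\Lambda,\ d_i\le\Lambda^2\}$. By Step 1, its complement has expected size at most $Cn/\Lambda^2$. For $i,j\in U$ we have $w_{ij}\ge e^{-C\Lambda}$. Fix $J_0>0$ with $P(|J|\ge J_0)>0$. For such couplings $|\kappa_{ij}|\ge1/C$. The formula for $r_{ij}$ gives, for distinct non-adjacent $i,j\in U$,
$$g_ig_j\le e^{C\Lambda}\int w_{ij}|r_{ij}|\,dP+C+C|R_{ij}|^2.$$

Put $\bar g=n^{-1}\sum_{i\in U}g_i$. The sum of $g_ig_j$ over equal or adjacent pairs in $U$ is at most $2\Lambda^2n\bar g/\eta$. Also $\sum_{i\in U}\sum_j|R_{ij}|^2=n\bar g/\eta$. Summing over all pairs and using (13),
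$$\bar g^2\le\Xi+\frac{C\Lambda^2}{n\eta}\,\bar g,\qquad\text{where }\ \mathbb E_\eta\Xi\le e^{C\Lambda}.$$
Thus $\bar g\le\sqrt\Xi+C\Lambda^2/(n\eta)$, and
$$\frac1n\mathbb E_\eta\sum_ig_i\le e^{C_1\Lambda}+\frac{C\Lambda^2}{n\eta}+\frac C{\Lambda^2\eta}.$$
Take $\Lambda=\log(1/\eta)/(2C_1)$ and integrate from $\eta_n$ to $\eta$. The three terms contribute at most $2\sqrt\eta$, $Cn^{-1/4}$ and $C/\log(1/\eta)$. Hence
$$\log\mathcal Z_\eta\le\log\mathcal Z_{\eta_n}+\frac{Cn}{\log(1/\eta)}+o(n).$$

**Step 3: From $\eta_n$ to $0$.** It remains to show that $\mathcal Z_{\eta_n}\le e^{o(n)}\mathbb E\mathcal N$. Let $A=\nabla\Phi$ and $k=\lceil n^{4/5}\rceil$. Expand in principal minors:
$$\det(A+\mathrm i\eta_nD)=\sum_S(\mathrm i\eta_n)^{|S|}\prod_{i\in S}v_i\,\det A_{S^c}.$$
By (12), the terms with $|S|>k$ contribute at most $\eta_n^ke^{Cn}$, which is negligible against $\mathcal Z_{\eta_n}\ge e^{-Cn}$. So is the region $T>C_2n$, for large $C_2$. There are only $e^{o(n)}$ sets with $|S|\le k$, so we fix one of them.

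Assign to each $i\in S$ its own pair among the $2k$ vertices outside $\Gamma'$. Give all these spare vertices values of $a$ in $[-1,1]$. For each $i\in S$ choose three couplings of modulus at least $J_0$. For $S'\subset S$, let $\Gamma^{S'}$ be the graph on $n$ vertices obtained by attaching a triangle at every $i\in S'$, using its spare pair and these couplings. The other spare vertices stay isolated.

Let $b_i$ be the product of the three $\beta$'s on the triangle at $i$, so that $v_i/C\le|b_i|<1$. For an isolated triangle, $\det\nabla\Phi=(1-b_i)^2/\prod(1-\beta_e^2)$, and the minor without $i$ is $(1-b_i^2)/\prod(1-\beta_e^2)\ge1$. Taking Schur complements,
$$|\det\nabla\Phi^{S'}|\ge\Big|\det\Big(A+\sum_{i\in S'}\sigma_ie_ie_i^T\Big)\Big|,\qquad\sigma_i=-\frac{2b_i}{1+b_i}.$$
The determinant on the right is affine in each $\sigma_i$, and $|\sigma_i|\ge v_i/C$. Inclusion–exclusion gives
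$$\prod_{i\in S}v_i\,|\det A_{S^c}|\le C^k\sum_{S'\subset S}|\det\nabla\Phi^{S'}|.$$

On $T\le C_2n$, the Cauchy–Schwarz inequality gives $\rho(\Phi^{S'})\ge e^{-C\sqrt{kn}}\rho(\Phi)$. Given $\Gamma'$, the required edges and non-edges at the spare vertices, with couplings of modulus at least $J_0$, occur with probability at least $e^{-Ck\log n}$. Average over the spare values of $a$ and over the chosen couplings. Each $S'$ then contributes at most $e^{o(n)}\mathbb E\mathcal N$, and there are at most $2^k$ such sets. ∎

## B Proof of Lemma 1

First let the graph be a tree, and let $\mu_i$ be the spectral measure of $Y$ at $i$. By (3), $\mu_i(d\lambda)/\lambda$ is a positive measure of mass $v_i\le1$, and
$$z_i(\eta)=\mathrm i\eta\,(RY^{-1})_{ii}=\int\frac{\mathrm i\eta}{\lambda+\mathrm i\eta}\,\frac{\mu_i(d\lambda)}\lambda.\tag{14}$$
The real part and the squared modulus of $\mathrm i\eta/(\lambda+\mathrm i\eta)$ both equal $\eta^2/(\lambda^2+\eta^2)$, which is at most one and increases with $\eta$. Both inequalities follow without error terms, the second by the Cauchy–Schwarz inequality.

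In general, let $\Gamma_K$ be the subgraph induced by the vertices with $d_i\le K$ and $|a_i|\le K$, and let $Y_K,R_K$ be its matrices. The expected numbers of deleted vertices and edges are at most $\epsilon_Kn$, where $\epsilon_K\to0$ as $K\to\infty$. By (5), passing to $\Gamma_K$ changes $z_I(\eta)$ by $O_\eta(\epsilon_K)$ in mean.

We have $\|Y_K\|\le C_K$, and the same bound holds for the matrix of any subgraph of $\Gamma_K$. Choose a polynomial $\varphi$ within $\tau$ of $(\lambda+\mathrm i\eta)^{-1}$ on $[-C_K,C_K]$. Row $I$ of $\varphi(Y_K)$ depends only on the ball of radius $\deg\varphi+1$ around $I$. So $(R_K)_{II}$ is within $2\tau$ of its value in that ball, or in any larger ball. The same applies to $\eta_1$.

A ball of fixed radius around $I$ is a tree with probability $1-o(1)$. Let $n\to\infty$, then $\tau\to0$, and then $K\to\infty$. ∎

## C Proof of Lemma 2

**Step 1: Local structure and (A1).** Let $U$ be the ball of fixed radius $r\ge1$ around $I$. With probability $1-o(1)$ it is a tree, and the edges leaving it have distinct outer endpoints $j_1,\dots,j_l$. Both $|U|$ and $l$ are tight. Condition on $U$, its edges, and the inner ends of the outgoing edges. The outer endpoints are then uniform and independent of the model $\Gamma-U$.

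Let $\Sigma'$ and $\mathrm{Cov}'$ refer to the model $\Gamma-U$ with fields $h+y$. Suppose first that $y$ outside $U$ is generated from a sample of the model $\Gamma-U$. Then (8) gives $\mathbb E\|\Sigma'\|_F=o(n)$. For any function $\phi$ of the spins with $|\phi|\le1$,
$$\sum_j\mathrm{Cov}'(x_j,\phi)^2\le\|\Sigma'\|\le\|\Sigma'\|_F.$$
Apply this to products of $x_{j_1},\dots,x_{j_{k-1}}$ and average over $j_k$. It follows that the joint law of $x_{j_1},\dots,x_{j_l}$ in this model is within $o(1)$ of a product law, in probability.

The true law of $x^*$ outside $U$ has density at most $e^{2lJ_*}$ with respect to the model $\Gamma-U$. The same bound holds for $y$ outside $U$. So the conclusion remains valid under the true law.

The posterior marginal on $U$ is therefore within $o(1)$ of an Ising model on the tree $U$ whose fields differ from $h+y$ only at depth $r$. By exactness on trees and tightness, in probability,
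$$\Phi_I(a)-h_I-y_I\to0,\qquad\max_{j\in U}\Big|\Sigma_{Ij}-\sqrt{v_Iv_j}\prod_{e\in\mathrm{path}(I,j)}\beta_e\Big|\to0.\tag{15}$$
Since $|a_I-h_I-y_I|\le J_*d_I$, $|\Phi_I-a_I|\le J_*d_I$ and $\mathbb Ey_I^2\to0$, this proves (A1).

**Step 2: Condition (A2).** We use the notation of Section B and extend matrices on $\Gamma_K$ by zero. Apply (14) to the ball around $I$ in $\Gamma_K$. Replacing its resolvent by $\varphi$ causes an error of at most $\eta\tau$. By (3) and (15), we may then replace its inverse matrix by $\Sigma$. Thus
$$\mathbb Ez_I(\eta)\approx\frac{\mathrm i\eta}n\mathbb E\operatorname{tr}\big(\varphi(Y_K)\Sigma\big)\approx\frac{\mathrm i\eta}n\mathbb E\operatorname{tr}(R_K\Sigma),$$
with errors that vanish as $n\to\infty$, $\tau\to0$ and $K\to\infty$, in this order. The second approximation uses $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le n$.

By Lemma 1, $\eta\,\mathbb E\|R_K\|_F^2=\mathbb E\sum_i|\operatorname{Im}(R_K)_{ii}|\le n+o(n)$. We also have $\eta\|R_K\|\le1$ and $\|\Sigma-\Sigma^{>\Lambda}\|_F^2\le\Lambda n$. Hence
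$$|\alpha(\eta)|\le\limsup_n\frac1n\mathbb E\operatorname{tr}\Sigma^{>\Lambda}+\sqrt{\eta\Lambda}.$$
Let $\eta\to0$ and then $\Lambda\to\infty$, and use (10). ∎

## D Proof of Theorem 5

### D.1 Free energy bounds

Put $F_n=\mathbb E\log Z$. Let $d\sim\mathrm{Poisson}(c)$, $h\sim N(0,s^2)$, the couplings, and $H,H',H_k\sim\mu$ all be independent. Let $T_s\mu$ be the law of $h+\sum_{k\le d}f_{J_k}(H_k)$, and let $\mathcal F_s$ be the set of fixed points of $T_s$. Define
$$\mathcal V=\log\sum_{x=\pm1}e^{hx}\prod_{k\le d}(1+x\theta_k\tanh H_k),\qquad\mathcal E=\log(1+\theta\tanh H\tanh H'),$$
$$\mathcal P_s(\mu)=\mathbb E\mathcal V-\frac c2\mathbb E\mathcal E+\frac c2\mathbb E\log\cosh J.$$
The laws in $\bigcup_{s\le1}\mathcal F_s$ are symmetric and form a tight family. Both $T_s\mu$ and $\mathcal P_s(\mu)$ are continuous in $(s,\mu)$.

We use two known facts for symmetric couplings. They are usually stated for the Poisson multigraph, whose free energy differs from $F_n$ by $O(1)$.

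**(F1)** The limit $f(s)=\lim F_n/n$ exists [20, 21]. The interpolation proof does not involve the fields. Its derivative is a positive combination of the terms $n_1Q_1^2+n_2Q_2^2-nQ^2\ge0$, where $Q_1,Q_2,Q$ are the multi-overlaps of two subsystems and of their union. Clearly $f(s)\le f(0)+s$.

**(F2)** Let $\nu$ be a random probability measure on $\mathbb R$. Draw each of $H,H',H_k$ from its own independent copy of $\nu$, and let $\mathbb E'$ average over these draws only. For $0<\lambda<1$ and $h=0$, the one-step replica symmetry breaking bound [21, 22] is
$$f(0)\le\frac1\lambda\mathbb E\log\mathbb E'e^{\lambda\mathcal V}-\frac c{2\lambda}\mathbb E\log\mathbb E'e^{\lambda\mathcal E}+\frac c2\mathbb E\log\cosh J.$$

### D.2 Detailed proof

**Step 1: The sets $\mathcal F_s$, $s>0$, stay away from $\delta_0$.** Let
$$\psi(x)=1-e^{-x^2/2\delta^2}=\mathbb E_\omega(1-\cos\omega x),\qquad\omega\sim N(0,\delta^{-2}).$$
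We have $\psi(tx)\ge t^2\psi(x)$ for $|t|\le1$, and $|\theta|\tanh|x|\le|f_J(x)|\le|x|$. Fix a small $x_0$, and take $\delta$ so small that $\psi(x_0)$ is close to one. Treating $|x|\le x_0$ and $|x|>x_0$ separately and using $c\,\mathbb E\theta^2>1$, we find $\epsilon_1>0$ with
$$c\,\mathbb E_J\psi(f_J(x))\ge(1+\epsilon_1)\psi(x)\quad\text{for all }x.$$

Let $H\sim\mu\in\mathcal F_s$, $\Psi=\mathbb E\psi(H)>0$ and $g(\omega)=c\,\mathbb E(1-\cos\omega f_J(H))$. The fixed point equation gives $\mathbb E\cos\omega H\le e^{-g(\omega)}$. Also $g(\omega)\le C(1+\omega^2\delta^2)\Psi$. Therefore
$$\Psi\ge\mathbb E_\omega(g-g^2/2)\ge(1+\epsilon_1)\Psi-C\Psi^2,$$
so $\Psi\ge\epsilon_1/C$ uniformly in $s$.

**Step 2: $f(0)<\mathcal P_0(\mu)$ for every $\mu\in\mathcal F_0\setminus\{\delta_0\}$.** We use a construction familiar from [23]. On the Poisson Galton–Watson tree with couplings, place independent samples of $\mu$ at depth $r$ and run the recursion to the root. The conditional law of the root value, given the weighted tree, is a martingale in $r$. Its limit $\nu$ is almost surely symmetric and has mean $\mu$. It reproduces itself: the law of $\sum_{k\le d}f_{J_k}(H_k)$ under $\mathbb E'$ is again distributed as $\nu$.

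Since $|\mathcal V|\le C(1+d)$, expanding (F2) gives
$$f(0)\le\mathcal P_0(\mu)+\frac\lambda2\Big(\mathbb E\mathrm{Var}'\mathcal V-\frac c2\mathbb E\mathrm{Var}'\mathcal E\Big)+O(\lambda^2).\tag{16}$$

Take Hoeffding decompositions under $\mathbb E'$. Let $V_j$ be the expected total squared norm of the components of $\mathcal V$ of order $j$. Let $E_1$ be the expected squared norm of either first-order component of $\mathcal E$, and $E_2$ that of its second-order component.

Up to terms free of $H_k$, the function $\mathcal V$ equals $\mathcal E$ evaluated at $\theta_k$, $H_k$ and $\sum_{l\neq k}f_{J_l}(H_l)$. The reproduction property and the identity $\mathbb E[d\,\phi(d-1)]=c\,\mathbb E\phi(d)$ give
$$V_1=cE_1,\qquad\sum_jjV_j=c(E_1+E_2).$$
So the bracket in (16) equals
$$\sum_jV_j-\frac c2(2E_1+E_2)=-\sum_{j\ge3}\Big(\frac j2-1\Big)V_j\le-V_4.$$

It remains to see that $V_4>0$. Let $d=4$ and $u_k=f_{J_k}(H_k)$. Then
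$$\mathcal V=\log2\cosh\Big(\sum_ku_k\Big)-\sum_k\log\cosh u_k,\qquad\log\cosh x=\int_0^\infty\frac{1-\cos\omega x}{\omega\sinh(\pi\omega/2)}\,d\omega.$$
The part of $\mathcal V$ that is odd in every $u_k$ is therefore
$$-\int_0^\infty\frac{\prod_{k\le4}\sin\omega u_k}{\omega\sinh(\pi\omega/2)}\,d\omega.$$
By the symmetry of $\nu$, this is an orthogonal part of the fourth-order component. It is continuous, and it is nonzero when $u_1=\dots=u_4\ne0$. The $u_k$ are independent with a common law different from $\delta_0$, so $V_4>0$. A small $\lambda$ in (16) proves the claim.

By Steps 1 and 2 and compactness, there are $s_0,\epsilon_2>0$ such that
$$\mathcal P_s(\mu)\ge f(s)+2\epsilon_2\qquad(0<s<s_0,\ \mu\in\mathcal F_s).\tag{17}$$

**Step 3: Replica symmetry fails at a nearby size.** Fix $s<s_0$, and consider any sequence of sizes with $\Delta_n\to0$. Following [24], start from the model on $n$ vertices with edge probability $c/(n+1)$. Its law is within $o(1)$ in total variation of that of the model of size $n$. Let $\mu_n$ be the empirical law of its values $\operatorname{artanh}\bar m_i$.

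Adding a vertex, whose degree is asymptotically $\mathrm{Poisson}(c)$, gives the model of size $n+1$. Adding asymptotically $\mathrm{Poisson}(c/2)$ random edges instead gives the model of size $n$. As in Section C, $\Delta_n\to0$ makes the spins at boundedly many random vertices asymptotically independent. Hence
$$F_{n+1}-F_n=\mathbb E\mathcal P_s(\mu_n)+o(1).$$

For the same reason, the new vertex changes $\mu_n$ by $o(1)$, and its own value has conditional law $T_s\mu_n+o(1)$. Let $\mu$ be a subsequential limit in law of $\mu_n$. Exchangeability of the $n+1$ vertices gives
$$\mathbb E\Big[\Omega(\mu)\int\phi\,d(\mu-T_s\mu)\Big]=0$$
for all bounded continuous $\Omega$ and $\phi$. Thus $\mu\in\mathcal F_s$ almost surely.

By (17), there is therefore $\epsilon_0>0$ such that, for all large $n$,
$$\Delta_n<\epsilon_0\quad\Longrightarrow\quad F_{n+1}-F_n\ge f(s)+\epsilon_2.$$
Since $F_n=nf(s)+o(n)$, the largest $\tilde n\le n$ with $\Delta_{\tilde n}\ge\epsilon_0$ satisfies $n-\tilde n=o(n)$.

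**Step 4: Conclusion.** Take any sequence of sizes $n$. By Section 5, the models of size $\tilde n$ carry admissible vectors along a subsequence. The models of sizes $\tilde n$ and $n$ can be coupled to differ in $o(n)$ vertices and $o(n)$ expected edges. So the models of size $n$ also carry admissible vectors, and Theorem 3 gives a positive exponential rate along that subsequence. Since the sequence was arbitrary, $\liminf n^{-1}\log\mathbb E\mathcal N>0$. ∎
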